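# Asymptotic Global Optimality of a Multiplier-Free Method for Random Quadratic Equality Constraints

Claude

*Autonomous unpublished manuscript*

We study the shortest vector in $\mathbf R^n$ that satisfies $m$ constraints $\frac12x^TH_ix=b_i$. The $H_i$ are independent Gaussian symmetric matrices, $\|b\|=\sqrt n$, $m/n\to\alpha\in(0,1]$, and the number of degrees of freedom $n-m$ is at least a large constant times $\log n$. We prove that the global minimum of $\|x\|^2$ converges in probability to an explicit constant $v(\alpha)>1$, which is about $1.703$ when $n-m=o(n)$. We also give a method that uses only first derivatives and no Lagrange multipliers. For each fixed $\varepsilon>0$, with probability tending to one, it converges to a feasible point whose objective value is within $\varepsilon$ of the global minimum, and the convergence is quadratic after $O(\log n)$ iterations. The Lagrangian dual bound tends to $1$, so duality cannot prove this result.

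## 1. Introduction.

This paper concerns the nonconvex problem

$$\min_{x\in\mathbf R^n}\ \|x\|^2 \tag{1.1}$$

$$\text{subject to}\quad c(x)=F(x)-b=0,\qquad F_i(x)=\tfrac12x^TH_ix,\quad i=1,\dots,m. \tag{1.2}$$

The $H_i$ are independent GOE matrices. That is, they are symmetric, with independent centered normal entries of variance $1$ above the diagonal and $2$ on it. The vector $b\ne0$ is deterministic, and we scale it so that $\|b\|=\sqrt n$. We denote the optimal value by $f_*$.

The model also covers an indefinite objective. Taking $b=-\sqrt n\,e_1$ and rescaling $x$ shows that, whenever $f_*$ is finite,

$$\min\{\tfrac12x^TH_1x:\ \|x\|=1,\ x^TH_ix=0\ \text{ for } i=2,\dots,m\}=-\sqrt n/f_*. \tag{1.3}$$

Biegler (1995), building on Biegler, Nocedal and Schmid (1995), analyzes a method for equality constrained problems in which $n-m$ is small. It combines range space and null space steps, uses only first derivatives, computes no multipliers, and becomes feasible only in the limit. His theory assumes that the Jacobian has full rank on a convex set containing the iterates, and its conclusions concern stationarity and local rates. It leaves open how good a point such a method can reach.

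Problem (1.1)-(1.2) is a severe test. If $x$ is feasible then so is $-x$, and the Jacobian vanishes halfway between them. Convex relaxation does not solve the problem either. Semidefinite relaxations of some random quadratic programs are exact when $n$ is much larger than $m$ (Burer and Ye (2020)), but here there is a gap.

We show that a method with the features just listed nevertheless attains the global minimum value asymptotically. Define

$$v(\alpha)=\exp\int_0^1\frac{3\alpha y(1-y)}{2-3\alpha y^2+\alpha y^3}\,dy. \tag{1.4}$$

Suppose that $m/n\to\alpha\in(0,1]$ and $n-m\ge C\log n$, where $C$ is an absolute constant. Then $f_*\to v(\alpha)$ in probability. For every fixed $\varepsilon>0$, with probability tending to one, Algorithm I below converges to a feasible point with $\|x\|^2\le f_*+\varepsilon$. Few degrees of freedom correspond to $\alpha=1$, where

$$v(1)=(2/3)^{3/2}\,(2+\sqrt3)^{\sqrt3/2}\approx1.703. \tag{1.5}$$

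The Lagrangian dual bound tends to $1$ for every $\alpha$.

The closest earlier work is by Montanari and Subag (2023). They minimize the residual of Gaussian equations on a sphere by the orthogonal increment technique of Subag (2021). The residual they attain solves a differential equation, which for our model is (2.6) below. Their result therefore supplies points with $\|x\|^2\approx v(\alpha)$ and $\|c(x)\|\le\varepsilon\sqrt n$. Their lower bound, in our scaling, is $f_*\ge(1-\alpha/2)^{-1/2}-o(1)$, which gives $\sqrt2$ at $\alpha=1$. They conjecture that a sharp threshold for solvability exists.

Montanari and Subag (2026) prove that this residual cannot be improved by algorithms that are Lipschitz functions of the data. That result does not exclude the existence of better points. Montanari and Subag (2024) compute zeros of random homogeneous systems with about $\sqrt{n\log n}$ degrees of freedom, without an objective. Urbani (2023) studies the quadratic model by the nonrigorous replica method.

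Our main contribution is the matching lower bound, Theorem 3.8, which holds for all points and makes no reference to an algorithm. Its proof is an interpolation in the manner of Guerra (2003), and it leads to a functional of the type introduced by Crisanti and Sommers (1992). The convexity used in Guerra's argument is absent here. From Mourrat (2021) we take the idea of differentiating only at an extremum over auxiliary fields. He then uses the identities of Ghirlanda and Guerra (1998) and the synchronization mechanism of Panchenko (2015). We replace that step by a short covariance argument. The bound is sharp for quadratic constraints because of a monotonicity property proved in Lemma 2.2.

Section 2 describes the algorithm and the curve that its residuals follow. Section 3 proves that it converges, that no point with $\|x\|^2<v(\alpha)$ lies significantly below the curve, and that the limit is nearly optimal.

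Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the spectral norm of a matrix. The $m\times n$ Jacobian of $c$ is $J(x)$, with rows $(H_ix)^T$. An event holds *with high probability* if its probability tends to one as $n\to\infty$. All computations are in exact arithmetic.

## 2. Details of the Algorithm

The algorithm starts at $x_0=0$ and takes mutually orthogonal steps of prescribed lengths $\Delta_1,\dots,\Delta_T$. Its objective values

$$q_k=\|x_k\|^2=\Delta_1^2+\dots+\Delta_k^2$$

are thus fixed in advance, and each step is used to reduce the infeasibility.

### 2.1. The Range Space and Null Space Steps.

Let $E_0$ be the span of the first $n'=n-4T$ coordinate vectors. The other $4T$ variables are reserved for a final Newton phase. Let $E_k$ be the orthogonal complement in $E_0$ of the steps $s_1,\dots,s_k$. Write $c_k=c(x_k)$, and let $J_k$ be the restriction of $J(x_k)$ to $E_k$.

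The range space step at iteration $k$ is

$$p_Y=-J_{k-1}^T(J_{k-1}J_{k-1}^T+\tau^2I)^{-1}c_{k-1}, \tag{2.1}$$

where $\tau$ is chosen so that $\|p_Y\|\le\Delta_k$ and the linearized residual $r_k=c_{k-1}+J_{k-1}p_Y$ satisfies

$$\|r_k\|^2\le\min\{\|c_{k-1}+J_{k-1}s\|^2:\ s\in E_{k-1},\ \|s\|\le\Delta_k\}+\Delta_k^4. \tag{2.2}$$

The value $\tau=\Delta_k$ works if it gives $\|p_Y\|\le\Delta_k$. Otherwise the exact minimizer has the form (2.1) for some $\tau_*\in(\Delta_k,\|c_{k-1}\|/\Delta_k]$. Replacing $\tau_*$ by a larger $\tau$ shortens the step and multiplies the residual norm by at most $(\tau/\tau_*)^2$. Bisection therefore achieves (2.2) with $O(\log(2+\|c_{k-1}\|/\Delta_k^2))$ linear solves.

The null space step $p_Z\in E_{k-1}$ satisfies $J_{k-1}p_Z=0$ and $\|p_Z\|^2=\Delta_k^2-\|p_Y\|^2$. It is selected by any fixed measurable rule that uses only $E_{k-1}$, $J_{k-1}$ and $c_{k-1}$. We set

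$$s_k=p_Y+p_Z,\qquad x_k=x_{k-1}+s_k. \tag{2.3}$$

Then $\|s_k\|=\Delta_k$ and $c_k=r_k+F(s_k)$.

### 2.2. The Residual Curve.

Fix $\alpha\in(0,1]$ and write $v=v(\alpha)$. For $0\le y<1$ let

$$D=2-3\alpha y^2+\alpha y^3,\qquad \nu=(1-\alpha y^2)^{1/2}.$$

We have $D\ge(1-y)(2+2y-y^2)>0$, with equality in the first relation when $\alpha=1$. This gives (1.5) by elementary integration, and shows that $1<v\le v(1)$. Define

$$q=y\exp\int_0^y\frac{3\alpha s(1-s)}{D(s)}\,ds,\qquad \chi=\exp\Big(-\int_0^y\frac{3\alpha s}{D(s)}\,ds\Big), \tag{2.4}$$

$$\rho=\frac qy(1-y)\nu,\qquad \lambda=\frac qy\chi,\qquad \kappa=(1-y)\lambda=\lambda-q\chi. \tag{2.5}$$

Since $dq/dy=2q(1-\alpha y^3)/(yD)>0$, these are smooth functions of $q\in[0,v)$. A prime denotes $d/dq$. At $q=0$ we have $\rho=\chi=\lambda=\kappa=1$.

**Lemma 2.1** *The function $\rho$ decreases from $1$ to $0$ on $[0,v)$. For $0<q<v$,*

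$$-(\rho^2)'=\min_{t>0}\{\rho^2t+\mu(q,t)\},\qquad \mu(q,t)=\frac1t\Big(1-\alpha+\frac{\alpha}{1+qt}\Big). \tag{2.6}$$

**Proof.** From (2.4)-(2.5),

$$\frac{d\log\rho}{dy}=\frac{3\alpha y(1-y)}D-\frac1{1-y}-\frac{\alpha y}{\nu^2}=-\frac{(2-\alpha y-\alpha y^2)(1-\alpha y^3)}{\nu^2(1-y)D}.$$

Hence

$$-2\rho'=(2-\alpha y-\alpha y^2)/\nu>0, \tag{2.7}$$

and $\rho\to0$ as $y\to1$. The function $\mu$ is convex in $t$. At $t=\nu/\rho$ we have $qt=y/(1-y)$, so that $\mu=(1-\alpha y)/t$ and $\partial\mu/\partial t=-\nu^2/t^2=-\rho^2$. This $t$ is therefore the minimizer. The minimum is $\rho\nu+\rho(1-\alpha y)/\nu$, which equals $-2\rho\rho'$ by (2.7). □

The next lemma will be used to show that the curve cannot be improved.

**Lemma 2.2** *The function $\zeta=-\chi'$ is strictly increasing, $\zeta(0)=0$, and $\lambda'=-q\zeta$. For $0\le Q<v$,*

$$\frac1{\lambda(0)}+\alpha\int_0^Q\frac{q\,dq}{\lambda(q)}-\int_0^Q\frac{dq}{\chi(q)}=\frac{\rho(Q)^2}{\kappa(Q)}. \tag{2.8}$$

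**Proof.** From (2.4) we get $\zeta=3\alpha y^2\chi/[2q(1-\alpha y^3)]$, so $\zeta(0)=0$ and

$$\frac{d\log\zeta}{dy}=\frac{1+2\alpha y^3}{y(1-\alpha y^3)}-\frac{3\alpha y(2-y)}D=\frac{2-9\alpha y^2+8\alpha y^3-\alpha^2y^6}{y(1-\alpha y^3)D}.$$

The last numerator is concave in $\alpha$. It equals $2$ at $\alpha=0$ and $(1-y)^3(2+6y+3y^2+y^3)$ at $\alpha=1$. It is therefore positive.

Next, $d\log\lambda/dy=-3\alpha y^2/D$, which gives $\lambda'=q\chi'$ and $\kappa'=-\chi$. Since $\rho/\kappa=\nu/\chi$, equation (2.7) yields

$$\Big(\frac{\rho^2}\kappa\Big)'=\frac{2\nu\rho'+\nu^2}\chi=\frac{\alpha y-1}\chi=\frac{\alpha q}\lambda-\frac1\chi.$$

Integration gives (2.8). □

### 2.3. The Algorithm

**Algorithm I**

1. Choose $\gamma\in(0,1/20]$, a number $Q\in[1,v)$ with $\rho(Q)^2\le\gamma^6/4$, and a positive integer $N$. Set $T=N+1+\lceil600\log n\rceil$ and $x_0=0$.

2. Set $\Delta_k^2=Q/N$ for $k\le N$, and $\Delta_k^2=\gamma^2(0.99)^{k-N-1}$ for $N<k\le T$.

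3. For $k=1,\dots,T$, evaluate $c_{k-1}$ and $J_{k-1}$ and compute $x_k$ from (2.1)-(2.3).

4. Starting from $x_T$, apply Newton's iteration $x\leftarrow x-J(x)^\dagger c(x)$ in all $n$ variables, where $\dagger$ denotes the pseudoinverse.

These choices give

$$\|x_T\|^2\le v+100\gamma^2<2,\qquad \Delta_T^2\le n^{-6}. \tag{2.9}$$

## 3. Convergence Results

**Assumptions 3.1**

(I) The $H_i$ are independent GOE matrices, and $b$ is deterministic with $\|b\|=\sqrt n$.

(II) As $n\to\infty$, $m/n\to\alpha\in(0,1]$.

(III) $n-m\ge C\log n$, where $C$ is a sufficiently large absolute constant.

These assumptions hold throughout the section, and $\gamma,Q,N$ do not depend on $n$. For large $n$ we have $T\le601\log n$. By (III), $d'=n'-m$ then satisfies $d'\ge\frac12C\log n>T$, so the null space steps exist.

For unit vectors $u,x,x'$, the sum $\sum_iu_ix^TH_ix'$ is centered normal with variance at most $2$. A union bound over nets of the three spheres gives an absolute constant $C_0$ such that, with high probability,

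$$\|J(x)\|\le C_0\sqrt n\,\|x\|,\qquad \|F(x)\|\le C_0\sqrt n\,\|x\|^2\qquad\text{for all }x. \tag{3.1}$$

We use two further Gaussian facts. Let $g$ be a standard normal vector and $0\preceq M\preceq I$. For $\ell>0$ and $0<\epsilon\le1$, Lemma 1 of Laurent and Massart (2000) implies

$$P\big(|g^TMg-\operatorname{tr}M|>\epsilon\max\{\ell,\operatorname{tr}M\}\big)\le2e^{-\epsilon^2\ell/16}. \tag{3.2}$$

By the inequality of Anderson (1955), $P((a+g)^TM(a+g)\le s)\le P(g^TMg\le s)$ for every fixed vector $a$ and number $s$.

### 3.1. Behavior of a Single Step.

Because the steps are orthogonal, each one meets a part of the matrices $H_i$ that has not yet been used.

**Lemma 3.1** *On an enlarged probability space there are independent standard normal vectors $\xi_k\in\mathbf R^m$ and matrices $G_k\in\mathbf R^{m\times n'}$ such that $s_k$, $r_k$ and $E_k$ are determined by $(\xi_l,G_l)_{l<k}$, and*

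$$c_k=r_k+\frac{\Delta_k^2}{\sqrt2}\,\xi_k,\qquad J_k=\tilde J_k|_{E_k},\qquad \tilde J_k=\sum_{l\le k}\Delta_lG_l. \tag{3.3}$$

*In particular, $\tilde J_k$ has independent $N(0,q_k)$ entries.*

**Proof.** Suppose inductively that, given $(\xi_l,G_l)_{l<k}$, the compressions of the $H_i$ to $E_{k-1}$ are independent GOE matrices. The step $s_k$ is determined by these data. Write the compressions in an orthonormal basis whose first vector is $s_k/\Delta_k$. By orthogonal invariance they are still independent GOE matrices.

Their $(1,1)$ entries define $\sqrt2\,\xi_k$. The other entries of their first rows define $G_k$ on $E_k$, and we complete $G_k$ on the rest of $E_0$ with new independent normal variables. The remaining blocks are independent GOE matrices on $E_k$, which continues the induction. Finally, (3.3) follows from $c_k=r_k+F(s_k)$ and $J(x_k)=J(x_{k-1})+J(s_k)$. □

Define

$$\mathcal M_k(\tau)=\min_{s\in E_k}\{\|c_k+J_ks\|^2+\tau^2\|s\|^2\}=\tau^2c_k^T(J_kJ_k^T+\tau^2I)^{-1}c_k.$$

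**Lemma 3.2** *For every $\epsilon\in(0,1)$ there is an $\eta>0$, depending only on $\epsilon$, with the following property. Let $1\le k\le T$, let $t>0$ be deterministic, and put*

$$\ell=d'+\frac m{1+q_kt},\qquad \tau^2=\ell/t. \tag{3.4}$$

*If $k\le\eta\ell$, then with probability at least $1-8ne^{-\eta\ell}$,*

$$\mathcal M_k(\tau)\le(1+\epsilon)\Big[\frac{\|r_k\|^2}{1+\Delta_k^2t}+\frac12\Delta_k^4\ell\Big]. \tag{3.5}$$

**Proof.** Let $\epsilon'$ be a small absolute multiple of $\epsilon$, and let $\eta=\epsilon'^2/16$. The constants in this proof are absolute. For a linear map $A$, write $R(A)=\tau^2(A^TA+\tau^2I)^{-1}$. If $e$ is a unit vector and $a=A^Te$, the Sherman-Morrison formula gives

$$e^TR(A^T)e=\big(1+\tau^{-2}a^TR((I-ee^T)A)\,a\big)^{-1}. \tag{3.6}$$

We first estimate $\tilde\ell=\operatorname{tr}R(\tilde J_k)$. Let $\sqrt{q_k}\,g_i^T$ be row $i$ of $\tilde J_k$, and let $R_i$ be the value of $R$ after this row is deleted. Then $R_i$ is independent of $g_i$, and $\tilde\ell\le\operatorname{tr}R_i\le\tilde\ell+1$. From (3.6) and (3.4),

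$$\tilde\ell=d'+\sum_{i=1}^m\frac1{1+q_k\tau^{-2}g_i^TR_ig_i},\qquad \ell=d'+\frac m{1+q_k\tau^{-2}\ell}.$$

By (3.2), except with probability $2me^{-\eta\ell}$, every $g_i^TR_ig_i$ equals $\tilde\ell+O(\epsilon')\max\{\ell,\tilde\ell\}$. If $\tilde\ell/\ell-1$ exceeded a large multiple of $\epsilon'$, all these forms would exceed $\ell$, and the two equations would give $\tilde\ell\le\ell$. The opposite deviation is excluded in the same way. Thus $\tilde\ell=(1+O(\epsilon'))\ell$.

Restriction to $E_k$ changes the trace by at most $k$, by eigenvalue interlacing. Since $\dim E_k\ge m$, the matrix $M=R(J_k^T)$ satisfies

$$\operatorname{tr}M\le\operatorname{tr}R(J_k)=(1+O(\epsilon'))\ell. \tag{3.7}$$

We now bound the three terms of $\mathcal M_k(\tau)=c_k^TMc_k$ that arise from (3.3). If $r_k\ne0$, apply (3.6) with $A=J_k$ and $e=r_k/\|r_k\|$. Condition on $(\xi_l,G_l)_{l<k}$ and on $(I-ee^T)G_k$. Then $R'=R((I-ee^T)J_k)$ is fixed, and $a$ is a fixed vector plus $\Delta_k$ times a standard normal vector in $E_k$. Also $\operatorname{tr}R'\ge\operatorname{tr}R(J_k)$. Anderson's inequality, (3.2) and (3.7) give $a^TR'a\ge(1-O(\epsilon'))\Delta_k^2\ell$, with additional failure probability $2e^{-\eta\ell}$. Hence

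$$r_k^TMr_k\le(1+O(\epsilon'))\frac{\|r_k\|^2}{1+\Delta_k^2t}.$$

The vector $\xi_k$ is independent of $(M,r_k)$, and $r_k^TM\xi_k$ is conditionally normal with variance at most $r_k^TMr_k$. With additional failure probability $3e^{-\eta\ell}$, therefore,

$$\xi_k^TM\xi_k\le(1+O(\epsilon'))\ell,\qquad r_k^TM\xi_k\le\epsilon'(\ell\,r_k^TMr_k)^{1/2}.$$

The cross term is then at most $\epsilon'(r_k^TMr_k+\frac12\Delta_k^4\ell)$. Adding the three bounds proves (3.5). □

### 3.2. Convergence to a Feasible Point

During the first $N$ iterations the residual falls at least as fast as the curve of §2.2, up to a small error.

**Lemma 3.3** *There is a constant $C_1$, depending only on $Q$ and $\alpha$, such that for every sufficiently large fixed $N$, with high probability,*

$$\|c_N\|^2/n\le\rho(Q)^2+C_1N^{-1/2}.$$

**Proof.** Let $\Delta^2=Q/N$. The constants below depend only on $Q$ and $\alpha$. By (3.1) and (2.2), $\|c_k\|^2$ and $\|r_k\|^2$ are $O(n)$. Duality for the convex problem in (2.2) gives, for $1\le k<N$,

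$$\|r_{k+1}\|^2\le\sup_{\tau>0}\{\mathcal M_k(\tau)-\tau^2\Delta^2\}+\Delta^4.$$

The function $\mathcal M_k$ is nondecreasing and at most $\|c_k\|^2$. Hence the expression in braces is negative unless $\tau^2/n=O(\Delta^{-2})$. Rounding $\tau^2/n$ upward by at most $2\Delta$ decreases it by at most $2n\Delta^3$.

For fixed $t$, the value $\tau^2/n$ in (3.4) tends to $\mu(q_k,t)$, and $\ell$ is of order $n$. Also, $\mu(q_k,\cdot)$ maps $(0,\infty)$ onto itself. We may thus apply Lemma 3.2, with $\epsilon=\Delta^3$, at finitely many values of $t$ for which $\mu(q_k,t)=\Delta,2\Delta,\dots$. With high probability,

$$\frac{\|r_{k+1}\|^2}n\le\sup_{t>0}\Big\{\frac{\|r_k\|^2/n}{1+\Delta^2t}-\Delta^2\mu(q_k,t)\Big\}+O(\Delta^3).$$

Write $\rho=\rho(q_k)$, and suppose that $\|r_k\|^2/n\le\rho^2+e_k$ with $e_k\ge0$. The expression in braces is then at most

$$e_k+\rho^2-\Delta^2\Big[\frac{\rho^2t}{1+\Delta^2t}+\mu(q_k,t)\Big].$$

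For $t\le1/\Delta$ the bracket is at least $-(\rho^2)'(q_k)/(1+\Delta)$, by Lemma 2.1. For $t>1/\Delta$ it is at least $\rho(Q)^2/(\Delta+\Delta^2)$, which is larger when $\Delta$ is small. Since $\rho^2$ is smooth on $[0,Q]$, we may take $e_{k+1}=e_k+O(\Delta^3)$.

We have $r_1=-b$, so $e_1=O(\Delta^2)$ and $e_N=O(\Delta)$. Finally, $\|c_N-r_N\|\le C_0\sqrt n\,\Delta^2$ by (3.1). □

**Theorem 3.4** *Let Assumptions 3.1 hold, and let $N$ be sufficiently large in terms of $\gamma$, $Q$ and $\alpha$. With high probability, step 4 of Algorithm I converges quadratically to a point $x_\infty$ with*

$$c(x_\infty)=0,\qquad \|x_\infty-x_T\|\le4n^{-3}.$$

**Proof.** *Part I.* We first show that the residual decreases geometrically. For $k>N$ let $t_k=1/(2\Delta_k^2)$, and define $\ell_k,\tau_k$ by (3.4). We claim that

$$\|r_k\|^2\le\tau_k^2\Delta_k^2=2\Delta_k^4\ell_k,\qquad N<k\le T. \tag{3.8}$$

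For $k=N+1$ we have $\ell_k\ge n'/(1+\gamma^{-2})\ge n\gamma^2/4$, so the right side is at least $n\gamma^6/2$. Also $\|r_{N+1}\|^2\le\|c_N\|^2+\gamma^4$ by (2.2). Lemma 3.3 and the choice of $Q$ now give (3.8) for this $k$.

Apply Lemma 3.2 with $\epsilon=0.01$ for $N<k<T$. Since $\ell_k\ge\frac12C\log n$ and $k\le601\log n$, a large absolute $C$ ensures that its hypothesis holds and that the total failure probability tends to zero. If (3.8) holds at $k$, then

$$\mathcal M_k(\tau_k)\le1.01\,(\tfrac23+\tfrac14)\,\tau_k^2\Delta_k^2\le0.93\,\tau_k^2\Delta_k^2.$$

The minimizer defining $\mathcal M_k(\tau_k)$ therefore has $\|s\|^2\le0.93\Delta_k^2\le\Delta_{k+1}^2$, and it is admissible in (2.2). For large $n$,

$$\|r_{k+1}\|^2\le0.93\cdot2\Delta_k^4\ell_k+\Delta_{k+1}^4\le0.94\cdot2\Delta_k^4\ell_k.$$

Moreover $q_k/q_{k+1}\ge0.99$ and $t_k/t_{k+1}=0.99$, so $\ell_{k+1}\ge(0.99)^2\ell_k$. As $(0.99)^4>0.94$, (3.8) holds at $k+1$. From (3.8), (3.1) and (2.9) we conclude that $\|c_T\|\le n^{-5}$ for large $n$.

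*Part II.* We next bound the smallest singular value of $J(x_T)$. The inverse Wishart formula gives $E\operatorname{tr}(\tilde J_T\tilde J_T^T)^{-1}=m/[q_T(d'-1)]$. By Markov's inequality, $\tilde J_T\tilde J_T^T\succeq n^{-2}I$ with high probability. By interlacing, the eigenvectors of $J_TJ_T^T$ with eigenvalues below $n^{-2}$ then span a space $S$ of dimension at most $T$.

Let $B$ consist of the last $4T$ columns of $J(x_T)$. Step 3 uses only the compressions of the $H_i$ to $E_0$. Given these, $B$ has independent $N(0,q_T)$ entries, with $q_T\ge1$. A $4T\times T$ standard normal matrix has smallest singular value at least $\sqrt T/2$ with probability at least $1-e^{-T/8}$ (Davidson and Szarek (2001), Theorem II.13). Hence, with high probability, $\|B^Tu\|\ge\|u\|$ for all $u\in S$.

Let $u$ be a unit vector and $u'$ its component orthogonal to $S$. If $\|u'\|\ge1/n$, then $\|J_T^Tu\|\ge n^{-2}$. Otherwise (3.1) gives $\|B^Tu\|\ge1-O(n^{-1/2})$. Thus $\sigma_{\min}(J(x_T))\ge n^{-2}$.

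*Part III.* By (3.1), $\sigma_{\min}(J(x))\ge\frac12n^{-2}$ whenever $\|x-x_T\|\le4n^{-3}$. In this ball a Newton step $s$ satisfies

$$\|s\|\le2n^2\|c(x)\|,\qquad \|c(x+s)\|=\|F(s)\|\le4C_0n^{9/2}\|c(x)\|^2.$$

Starting from $\|c_T\|\le n^{-5}$, the residual is at least halved at each step, and the step lengths sum to at most $4n^{-3}$. The iterates therefore stay in the ball and converge quadratically to a feasible point. □

### 3.3. A Lower Bound on the Residual.

The law of $F$ is invariant under rotations of $\mathbf R^m$, so in this subsection we may take every component of $b$ equal to $\sqrt{n/m}$. Fix $Q,\kappa,K>0$, an integer $p\ge1$, and numbers

$$0<\zeta_0<\dots<\zeta_p=\beta,\qquad 0=a_0\le a_1\le\dots\le a_p<a_{p+1}=Q.$$

Put $\delta_j=\zeta_j-\zeta_{j-1}$ for $1\le j\le p$, and $\sigma_j^2=(a_{j+1}^2-a_j^2)/2$ for $0\le j\le p$. Let $\hat\zeta$ equal $\zeta_j$ on $[a_j,a_{j+1})$, and define

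$$\hat\chi(q)=\int_q^Q\hat\zeta(s)\,ds,\qquad \hat\lambda(q)=\kappa+\int_q^Qs\,\hat\zeta(s)\,ds.$$

We measure residuals by $\psi(r)=K^2\kappa\log\cosh(r/(K\kappa))$. This function satisfies $0\le\psi(r)\le r^2/(2\kappa)$ and $|\psi'|\le K$, has bounded second derivative, and tends to $r^2/(2\kappa)$ as $K\to\infty$.

Take standard normal vectors $g_0,\dots,g_{p-1}\in\mathbf R^n$ and $z_0,\dots,z_p\in\mathbf R^m$, and a uniform point $x$ of the sphere $\|x\|^2=Q$. All are independent of one another and of $F$. Group them as

$$\omega_0=(F,g_0,z_0),\qquad \omega_j=(g_j,z_j)\quad(0<j<p),\qquad \omega_p=(x,z_p).$$

For $\theta\in[0,1]$ and $h=(h_0,\dots,h_{p-1})\in\mathbf R^p$, set

$$r=\sqrt\theta\,F(x)+\sqrt{1-\theta}\sum_{j=0}^p\sigma_jz_j-b,\qquad X_{p+1}=\sqrt n\sum_{i<p}h_ig_i^Tx-\sum_{i=1}^m\psi(r_i).$$

Integrate out one group at a time by

$$X_j=\zeta_j^{-1}\log E_{\omega_j}\exp(\zeta_jX_{j+1}),\qquad j=p,\dots,0. \tag{3.9}$$

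Then $X_j$ depends only on $\omega_0,\dots,\omega_{j-1}$, and $\Phi(\theta,h)=X_0/n$ is a number. At $\theta=1$ and $h=0$ it describes our constraints, and at $\theta=0$ it can be bounded explicitly.

Let $\mathbb E$ denote expectation under the probability measure with density

$$\exp\sum_{j=0}^p\zeta_j(X_{j+1}-X_j)=\exp\Big(\beta X_{p+1}-\sum_{j=1}^p\delta_jX_j-\zeta_0X_0\Big).$$

Let $\mathbb E_j$ be the corresponding conditional expectation given $\omega_0,\dots,\omega_{j-1}$. Variances and covariances below refer to this measure.

Differentiating (3.9) shows that $\partial X_j=\mathbb E_j\partial X_{p+1}$, for a derivative with respect to $\theta$, $h$, or a coordinate of $\omega_0,\dots,\omega_{j-1}$. Hence, if $\xi$ is a standard normal coordinate of $\omega_i$, Gaussian integration by parts gives

$$\mathbb E[\xi\Psi]=\mathbb E\,\partial_\xi\Psi+\mathbb E\Big[\Psi\Big(\beta\,\partial_\xi X_{p+1}-\sum_{j>i}\delta_j\mathbb E_j\partial_\xi X_{p+1}\Big)\Big] \tag{3.10}$$

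whenever $\Psi$ and $\partial_\xi\Psi$ are bounded. These operations are justified because $X_{p+1}$ is smooth and Lipschitz in the normal variables.

We shall use the quantities

$$\bar x_j=\mathbb E_jx,\qquad Y_j=x^T\bar x_j,\qquad \bar a_j=\mathbb EY_j,$$

$$U_i=\beta Q-\sum_{j>i}\delta_jY_j,\qquad w_i=\beta Q-\sum_{j>i}\delta_ja_j.$$

Note that $|Y_j|\le Q$ and $U_i>0$, and that $\zeta_iQ<w_i\le\beta Q$ for $i<p$. Define

$$\Gamma(\theta)=\max_{h}\Big\{\Phi(\theta,h)-\frac12\sum_{i<p}w_ih_i^2+n^{-1/4}\sum_{i<p}h_i\Big\}. \tag{3.11}$$

Since $\psi\ge0$, $|g_i^Tx|\le\sqrt Q\|g_i\|$, and $\log Ee^{s\|g_i\|}\le s\sqrt n+s^2/2$ for $s\ge0$, we have

$$\Phi(\theta,h)\le\sum_{i<p}\big(\sqrt Q\,|h_i|+\tfrac12\zeta_iQh_i^2\big). \tag{3.12}$$

The maximum in (3.11) is therefore attained. In the next three lemmas, error terms may depend on the fixed parameters but are uniform in $\theta$.

**Lemma 3.5** *At every maximizer $h$ in (3.11),*

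$$\sum_{j>i}\delta_j(\bar a_j-a_j)\ge0\quad(0\le i<p), \tag{3.13}$$

$$\sum_{j=1}^p\operatorname{Var}Y_j\le Q^2+o(1). \tag{3.14}$$

**Proof.** If $\Psi$ is bounded and does not depend on the variable $g_i$, then (3.10) gives

$$\mathbb E[g_i^Tx\,\Psi]=\sqrt n\,h_i\,\mathbb E[U_i\Psi]. \tag{3.15}$$

In particular $\partial\Phi/\partial h_i=h_i\mathbb EU_i$, and the first order condition is

$$h_i(w_i-\mathbb EU_i)=n^{-1/4}.$$

Since $\Phi$ is even in each $h_i$, a maximizer has $h_i\ge0$. It follows that $w_i>\mathbb EU_i$, which gives (3.13), and that $h_i\ge n^{-1/4}/(\beta Q)$.

Differentiating (3.9) twice, with $\mathbb E_{p+1}$ the identity, gives

$$\frac{\partial^2\Phi}{\partial h_i^2}=\sum_{j=0}^p\zeta_j\,\mathbb E\big(\mathbb E_{j+1}g_i^Tx-\mathbb E_jg_i^Tx\big)^2\ge\zeta_0\operatorname{Var}(g_i^Tx).$$

At a maximizer the left side is at most $w_i$, so $\operatorname{Var}(g_i^Tx)=O(1)$. By (3.15), if $|\Psi|\le Q$ and $\Psi$ does not depend on $g_i$, then

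$$\operatorname{Cov}(U_i,\Psi)=\frac{\operatorname{Cov}(g_i^Tx,\Psi)}{\sqrt n\,h_i}=O(n^{-1/4}).$$

For $i=p$ this covariance is zero, because $U_p$ is constant.

Now $Y_{j-1}$ is a function of $x$ and $\omega_0,\dots,\omega_{j-2}$. We may therefore take $\Psi=Y_{j-1}$ for both $i=j-1$ and $i=j$. Since $U_j-U_{j-1}=\delta_jY_j$, we obtain $\operatorname{Cov}(Y_j,Y_{j-1})=o(1)$. Hence

$$\operatorname{Var}Y_j\le\mathbb E(Y_j-Y_{j-1})^2+o(1)\le Q\,\mathbb E\|\bar x_j-\bar x_{j-1}\|^2+o(1).$$

The $\bar x_j$ form a martingale bounded in norm by $\sqrt Q$. Summing over $j$ proves (3.14). □

**Lemma 3.6** *With $\delta=\max_j\delta_j$,*

$$\Gamma(1)\le\Gamma(0)+\tfrac32Q^2K^2\sqrt{\beta\delta}+o(1).$$

**Proof.** Let $u_i=\psi'(r_i)$, so that $\|u\|^2\le K^2n$. Define

$$\bar u_j=\mathbb E_ju,\qquad T_j=\mathbb E_j[u\otimes x\otimes x],\qquad A=\mathbb E\Big[\sum_i\psi''(r_i)-\beta\|u\|^2\Big].$$

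We may write $F_i(x)=2^{-1/2}\sum_{k,l}\xi_{ikl}x_kx_l$ with independent standard normal coefficients. Applying (3.10) to these coefficients, and then to the coordinates of the $z_l$, gives

$$\mathbb E\,u^TF(x)=\frac{\sqrt\theta}2\Big(Q^2A+\sum_{j=1}^p\delta_j\,\mathbb E\|T_j\|^2\Big),$$

$$\mathbb E\,u^T\sum_l\sigma_lz_l=\frac{\sqrt{1-\theta}}2\Big(Q^2A+\sum_{j=1}^p\delta_ja_j^2\,\mathbb E\|\bar u_j\|^2\Big).$$

Here we used $\sum_{l<j}\sigma_l^2=a_j^2/2$. Thus, for $0<\theta<1$,

$$\frac{\partial\Phi}{\partial\theta}=-\frac1{4n}\sum_{j=1}^p\delta_j\big(\mathbb E\|T_j\|^2-a_j^2\,\mathbb E\|\bar u_j\|^2\big). \tag{3.16}$$

This is bounded uniformly in $h$, so $\Gamma$ is Lipschitz.

Let $\pi_j=\mathbb E\|\bar u_j\|^2/n$. This sequence is nondecreasing, because the $\bar u_j$ form a martingale. Expanding $\|T_j-\bar u_j\otimes\bar x_j\otimes\bar x_j\|^2\ge0$ gives

$$\mathbb E\|T_j\|^2\ge\mathbb E\big[2\,u^T\bar u_j\,Y_j^2-\|\bar u_j\|^2\|\bar x_j\|^4\big].$$

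Since $\|\bar x_j\|^2=\mathbb E_jY_j$, both $Y_j^2$ and $\|\bar x_j\|^4$ differ from $\bar a_j^2$ by at most $2Q(\operatorname{Var}Y_j)^{1/2}$ in mean absolute value. Therefore

$$\mathbb E\|T_j\|^2/n\ge\pi_j\bar a_j^2-6QK^2(\operatorname{Var}Y_j)^{1/2}.$$

Using also $\bar a_j^2-a_j^2\ge2a_j(\bar a_j-a_j)$ in (3.16), we obtain

$$\frac{\partial\Phi}{\partial\theta}\le-\frac12\sum_{j=1}^p\pi_ja_j\,\delta_j(\bar a_j-a_j)+\frac32QK^2\sum_{j=1}^p\delta_j(\operatorname{Var}Y_j)^{1/2}.$$

Now let $h$ be a maximizer. The weights $\pi_ja_j$ are nonnegative and nondecreasing, so the first sum is nonnegative by (3.13) and summation by parts. By (3.14) and the Cauchy-Schwarz inequality, the second sum is at most $Q\sqrt{\beta\delta}+o(1)$. Wherever $\Gamma$ is differentiable, its derivative equals $\partial\Phi/\partial\theta$ at any maximizer. Integration over $\theta$ completes the proof. □

Let $\Theta_K$ be the number obtained by applying the recursion (3.9) to $-\psi(\sum_j\sigma_jz_j-\alpha^{-1/2})$, with scalar standard normal variables $z_j$.

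**Lemma 3.7** *We have*

$$\Gamma(0)\le\alpha\Theta_K+\frac12\int_0^{a_p}\frac{dq}{\hat\chi(q)}+o(1),\qquad \lim_{K\to\infty}\alpha\Theta_K=-\frac1{2\hat\lambda(0)}-\frac\alpha2\int_0^Q\frac{q\,dq}{\hat\lambda(q)}.$$

**Proof.** At $\theta=0$ the two terms of $X_{p+1}$ depend on disjoint sets of independent variables, and the second is a sum over coordinates. Hence $\Phi(0,h)=\Phi_0(h)+\alpha\Theta_K+o(1)$, where $\Phi_0$ comes from the first term alone.

For $\zeta>0$ and a standard normal scalar $z$,

$$\frac1\zeta\log E\exp\Big(-\frac{\zeta(r+\sigma z)^2}{2L}\Big)=-\frac{r^2}{2(L+\zeta\sigma^2)}-\frac1{2\zeta}\log\frac{L+\zeta\sigma^2}L, \tag{3.17}$$

provided that $L$ and $L+\zeta\sigma^2$ have the same sign. Apply this repeatedly, starting from $L=\kappa$ and using $\hat\lambda(a_j)=\hat\lambda(a_{j+1})+\zeta_j\sigma_j^2$. This gives the stated limit when $\psi$ is replaced by $r^2/(2\kappa)$. Dominated convergence at each level justifies the replacement, since all exponents are nonpositive.

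It remains to bound $\Phi_0(h)-\frac12\sum w_ih_i^2$. The function $\Phi_0$ also satisfies (3.12), so we may restrict $h$ to a bounded set independent of $n$. There the last term of (3.11) is $o(1)$. Write $\chi_i=\hat\chi(a_i)$, and set

$$B_0=1/\chi_0,\qquad B_{i+1}=B_i+\zeta_ih_i^2,\qquad s=\beta B_pQ\ge1.$$

Let $x'$ be centered normal with covariance $I/(\beta B_pn)$. The average of the exponential of a linear function over a sphere centered at the origin is nondecreasing in the radius. For every vector $g$, therefore,

$$E_x\,e^{\beta\sqrt n\,g^Tx}\le\frac{E\,e^{\beta\sqrt n\,g^Tx'}}{P(\|x'\|^2\ge Q)}=\exp\Big(\frac{\beta\|g\|^2}{2B_p}+\frac n2(s-1-\log s)+o(n)\Big).$$

The last step is Cramér's theorem for the chi-square law, which is uniform for bounded $s\ge1$. Take $g=\sum h_ig_i$, and apply (3.17) coordinatewise with $L=-B_{i+1}$. This gives

$$2\Phi_0(h)\le B_pQ-\frac{1+\log s}\beta+\sum_{i<p}\frac1{\zeta_i}\log\frac{B_{i+1}}{B_i}+o(1).$$

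Put $e_i=\chi_iB_i$ and $\phi_i=\log e_i-e_i+1$. Then $\phi_i\le0$ and $\phi_0=0$. Summation by parts gives $w_i=\chi_i+\zeta_ia_i=\chi_{i+1}+\zeta_ia_{i+1}$, and hence

$$\sum_{i<p}w_ih_i^2=\sum_{i<p}\frac{e_{i+1}-e_i}{\zeta_i}+a_pB_p.$$

Also $B_p(Q-a_p)=e_p/\beta$ and $s\ge e_p$. Combining these relations,

$$\begin{aligned}2\Phi_0(h)-\sum_{i<p}w_ih_i^2&\le-\frac{\phi_p}\beta+\sum_{i<p}\frac{\phi_{i+1}-\phi_i}{\zeta_i}+\sum_{i<p}\frac1{\zeta_i}\log\frac{\chi_i}{\chi_{i+1}}+o(1)\\&=\sum_{i=1}^p\phi_i\Big(\frac1{\zeta_{i-1}}-\frac1{\zeta_i}\Big)+\int_0^{a_p}\frac{dq}{\hat\chi(q)}+o(1).\end{aligned}$$

The first sum on the last line is nonpositive. □

We can now show that the curve of §2.2 is a lower bound for all points.

**Theorem 3.8** *Let Assumptions 3.1 hold. For every $\bar Q<v(\alpha)$ and $\varepsilon>0$, with high probability,*

$$\|c(x)\|\ge\big(\rho(\|x\|^2)-\varepsilon\big)\sqrt n\qquad\text{for all }x\text{ with }\|x\|^2\le\bar Q.$$

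**Proof.** By (3.1), $\|c(x)\|/\sqrt n$ has a Lipschitz constant on the ball that is independent of $n$. Since $\rho$ is continuous, it suffices to treat finitely many spheres, and hence one sphere $\|x\|^2=Q$ with $0<Q<v$.

Take $\kappa=\kappa(Q)$ and fix $\epsilon>0$. We choose the remaining parameters in the following order.

First choose a large $\beta>\zeta(Q)$ and set $a_p=Q-\chi(Q)/\beta$. Take a fine partition $0=a_0<\dots<a_p$, and let $\zeta_j=\zeta(a_{j+1})$ for $j<p$. These exponents are positive and increasing by Lemma 2.2, as the preceding lemmas require. Lemma 2.2 also gives

$$\chi(q)=\chi(Q)+\int_q^Q\zeta(s)\,ds,\qquad \lambda(q)=\kappa+Q\chi(Q)+\int_q^Qs\,\zeta(s)\,ds.$$

Thus $\hat\chi-\chi$ and $\hat\lambda-\lambda$ tend to zero uniformly on $[0,a_p]$ as $\beta\to\infty$ and the mesh tends to zero. By (2.8) we can arrange that

$$\frac1{\hat\lambda(0)}+\alpha\int_0^Q\frac{q\,dq}{\hat\lambda}-\int_0^{a_p}\frac{dq}{\hat\chi}\ge\frac{\rho(Q)^2}\kappa-\epsilon.$$

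Next choose $K$ so that $\alpha\Theta_K$ is within $\epsilon$ of its limit in Lemma 3.7.

Finally, insert further exponents between the existing ones, each attached to an interval of length zero. The new levels have $\sigma_j=0$, so this changes none of $\zeta_0,\beta,\hat\chi,\hat\lambda,\Theta_K$. Insert enough of them that $\frac32Q^2K^2\sqrt{\beta\delta}\le\epsilon$.

Let $Z=E_x\exp(-\beta\sum_i\psi(c_i(x)))$. Lemmas 3.6 and 3.7 give, for large $n$,

$$\frac1{n\zeta_0}\log E\,Z^{\zeta_0/\beta}=\Phi(1,0)\le\Gamma(1)\le-\frac{\rho(Q)^2}{2\kappa}+3\epsilon.$$

By Markov's inequality, with probability at least $1-e^{-\zeta_0\epsilon n}$,

$$\frac{\log Z}{n\beta}\le-\frac{\rho(Q)^2}{2\kappa}+4\epsilon. \tag{3.18}$$For a lower bound on $Z$, restrict the average to the points within $\sqrt Q/\beta$ of a minimizer of $\|c\|$ on the sphere. This cap has measure at least $(3\beta)^{-n}$, since that many caps cover the sphere. Using $\psi(r)\le r^2/(2\kappa)$ and (3.1),

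$$\frac{\log Z}{n\beta}\ge-\min_{\|x\|^2=Q}\frac{\|c(x)\|^2}{2\kappa n}-\frac{C_2+\log(3\beta)}\beta,$$

where $C_2$ depends only on $Q$ and $\kappa$. We may assume that $\beta$ was chosen to make the last fraction at most $\epsilon$. Comparison with (3.18) gives $\min_{\|x\|^2=Q}\|c(x)\|^2/n\ge\rho(Q)^2-10\kappa\epsilon$. As $\epsilon$ is arbitrary, the theorem follows. □

### 3.4. Global Optimality

The two bounds now meet.

**Theorem 3.9** *Let Assumptions 3.1 hold. Then the optimal value $f_*$ of (1.1)-(1.2) converges in probability to the constant $v(\alpha)$ in (1.4).*

*For every $\varepsilon>0$ there are parameters $\gamma,Q,N$, depending only on $\varepsilon$ and $\alpha$, such that the following holds with high probability. After $T=O(\log n)$ iterations, Algorithm I converges quadratically to a point $x_\infty$ with*

$$c(x_\infty)=0,\qquad \|x_\infty\|^2\le f_*+\varepsilon.$$

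*Each iteration uses one evaluation of $c$ and $J$ and $O(\log n)$ linear solves.*

**Proof.** Let $\bar Q<v$. Since $\rho\ge\rho(\bar Q)>0$ on $[0,\bar Q]$, Theorem 3.8 shows that $f_*>\bar Q$ with high probability. Theorem 3.4 and (2.9) give, with high probability,

$$f_*\le\|x_\infty\|^2\le v+100\gamma^2+o(1).$$

Both $v-\bar Q$ and $\gamma$ may be taken arbitrarily small, which proves the statements about $f_*$ and $x_\infty$. The count of linear solves follows from §2.1, because $\|c_{k-1}\|$ and $1/\Delta_k$ are bounded by polynomials in $n$. □

By (1.3), a Gaussian quadratic objective on the unit sphere, subject to $m-1$ Gaussian quadratic equations, has minimum value $-(1+o(1))\sqrt n/v(\alpha)$ in probability. The point $x_\infty/\|x_\infty\|$ attains this minimum to any fixed relative accuracy.

We finish by showing that multipliers cannot certify Theorem 3.9. The Lagrangian dual of (1.1)-(1.2) has value

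$$f_D=\sup\Big\{u^Tb:\ \tfrac12\sum_iu_iH_i\preceq I\Big\}.$$

Since $u=0$ is strictly feasible, $f_D$ is also the value of the standard semidefinite relaxation.

**Theorem 3.10** *Under Assumptions 3.1, $f_D\to1$ in probability. Hence $f_*/f_D\to v(\alpha)>1$.*

**Proof.** For a unit vector $u$, the matrix $\sum_iu_iH_i$ is GOE. Its largest eigenvalue is $(2+o(1))\sqrt n$ in probability. Taking the multiplier parallel to $b$ gives $f_D\ge1-o(1)$.

The large deviation principle of Ben Arous and Guionnet (1997) implies that this eigenvalue is below $(2-\epsilon)\sqrt n$ with probability at most $e^{-c_\epsilon n^2}$, for some $c_\epsilon>0$ and all large $n$. Take a union bound over an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^n$ points, and use (3.1). With high probability, the largest eigenvalue is at least $(2-\epsilon-C_0\epsilon)\sqrt n$ for every unit $u$. Every dual feasible vector therefore has norm at most $(1+O(\epsilon))/\sqrt n$, and $f_D\le1+O(\epsilon)$. □

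These results concern the Gaussian model and the objective value. We do not claim that $x_\infty$ is close to a minimizer, and we do not treat problems with fewer than $C\log n$ degrees of freedom.
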